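# Throughput Oscillation and Null Recurrence in Buffered Aloha with Exponential Backoff

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the exact Markov chain of buffered Aloha with exponential backoff (*K*=∞), with $n\ge2$ nodes, retransmission factor $q$, and Bernoulli inputs of aggregate rate $\hat\lambda<1$. Almost surely, the time-average throughput either converges to $\hat\lambda$ or oscillates forever between the smallest input rate of a single node and $\hat\lambda$. It never settles at a saturation value. A network whose throughput converges to $\hat\lambda$ almost surely has offered load below one at every node, so pseudo-stability in the sense of Lee and Dai does not occur in a finite network. Throughput stability is equivalent to positive recurrence if $n\le3$, or if $q$ is small in terms of $n$. For all $n$ and $q$, the two are equivalent when each is required of every subnetwork. Finally, there are whole intervals of input rates on which the network is null recurrent and its throughput oscillates. We prove this for two nodes with any $q$, and for any number of identical nodes with $q$ small. For three or more identical nodes and small $q$, the interval reaches into the predicted absolute stable region.

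*Index Terms*—Slotted Aloha, exponential backoff, capture, throughput stability, null recurrence

## I. INTRODUCTION

A random access network can be called stable because it carries all of its input, or because its queues have a steady state. Performance studies of exponential backoff mostly use the first notion, and rigorous studies mostly use the second. This paper asks how the two are related, and what a network delivers when they fail.

The rigorous work concerns recurrence. With infinitely many bufferless nodes, binary exponential backoff is unstable at every input rate [3], as is every other backoff protocol [4]. With $n$ buffered nodes, it is positive recurrent if the aggregate rate is small in terms of $n$ [5], [6]. It is unstable at a fixed rate above 1/2 when there are many identical nodes [7]. Saturated networks are studied in [8], [9]. Failure of positive recurrence does not by itself say anything about throughput, since the backlog could grow sublinearly.

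The work on throughput rests on a decoupling approximation [1], [10], which has been justified for large networks with fixed transmission probabilities [11]. Using this approximation, Lee and Dai [1] describe three regimes of exponential backoff. In the first, the network carries its input and every offered load is below one. In the second, which they call *pseudo-stable*, it carries its input although the nodes are saturated. In the third, its throughput is a constant smaller than the input, approximately $-(1-q)\ln(1-q)$.

We analyze their protocol without decoupling, and we allow unequal input rates $\lambda_i>0$ with $\hat\lambda=\sum_i\lambda_i<1$. The network starts empty, and $D(t)$ is the number of packets delivered in $t$ slots. The network is *throughput-stable* if $D(t)/t\to\hat\lambda$ almost surely. It *oscillates* if, almost surely, the set of limit points of $D(t)/t$ is the whole interval $[\lambda_{\min},\hat\lambda]$, where $\lambda_{\min}=\min_i\lambda_i$. A *subnetwork* is a nonempty subset of the nodes operating alone. Our results for $n\ge2$ are as follows.

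**Throughput dichotomy (Theorem 1):** Almost surely, the set of limit points of $D(t)/t$ is either $\{\hat\lambda\}$ or $[\lambda_{\min},\hat\lambda]$. The third regime therefore does not exist in a finite network.

**Pseudo-stability (Theorem 2):** A throughput-stable network has offered load below one at every node, so the second regime does not exist either. Every network with $\hat\lambda>q$ oscillates.

**Equivalence of the two notions (Theorem 3):** A network is either positive recurrent or oscillating, provided that its proper subnetworks are positive recurrent, or $n\le3$, or $q\le q_0(n)$. Hence, for all $n$ and $q$, every subnetwork is throughput-stable if and only if every subnetwork is positive recurrent.

**Null recurrence (Theorem 4):** There is a regime that decoupling does not predict. The network empties infinitely often, but has neither a steady state nor a long-run throughput. This occurs on an interval of input rates for two nodes and any $q$, and for $n\ge3$ identical nodes and small $q$. In the latter case the interval overlaps the absolute stable region of [1].

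The cause is the capture effect, which is described in [1], [12]. A node that holds the channel for $L$ slots sends the others to sleep for a time of order $L$. They accumulate queues of order $L$ and then capture the channel in turn. Successive capture lengths differ by random factors, so the randomness survives fluid scaling.

Several ideas come from earlier work. Potentials that combine queue lengths and backoff windows are due to Håstad, Leighton and Rogoff [7]. Permanent capture in saturated networks appears in [8], and induction over smaller systems is used in [9], [13]. Random fluid limits and null recurrence on open parameter sets are known for polling systems [14], [15]. The last step of Lemma 7 is a known property of sums with infinite mean, going back to Kesten; see [16].

Two limits of the results should be stated. We do not locate the stability boundary for fixed $q$ and large $n$. We also do not address finiteness of the mean delay, which replaces the offered-load criterion in the later version [2] of [1].

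Section II gives the model and the capture estimates. Sections III to VI prove Theorems 1 to 4, and Section VII concludes.

The main notations are:

- $r=1/q$: backoff base
- $Q_i$, $W_i$: queue length and window of node $i$
- $B=\sum_iQ_i$: backlog
- $W^*=\max_iW_i$: largest window
- $|x|=\sum_i(Q_i+W_i)$: size of state $x$
- $\tau_0$: hitting time of the empty state $0$
- $\mathcal E$: the event that $|X(t)|/t\to0$

## II. PRELIMINARY ANALYSIS

### A. The Model and Its Drifts

Fix $q\in(0,1)$. In each slot, node $i$ first receives a packet with probability $\lambda_i$. If it has a packet, it then transmits with probability $1/W_i$. All these choices are independent. A lone transmitter delivers a packet and sets $W_i=1$. In a collision, every transmitter multiplies its window by $r$. An empty node has $W_i=1$. A head-of-line packet in phase $j$ is thus sent with probability $q^j$, as in [1].

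Let $X(t)=(Q_i(t),W_i(t))_i$ be the state after slot $t$. A node with $Q_i>0$ and $W_i=1$ is the *holder*. Only the node that has just succeeded can be the holder. We take as state space all states with at most one holder. The empty state is accessible from each of them, and recurrence refers to the empty state.

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they may depend on $n$, $q$ and, locally uniformly, on the rates, but not on the state. We write $O_P$ and $o_P$ for bounds in probability, and we omit the rounding of large numbers.

In a given state, node $i$ transmits with probability $\pi_i$, which is $1/W_i$ if $Q_i>0$ and $\lambda_i$ otherwise. Let $\kappa_i$ be the probability that some other node transmits, and let $s_i=\pi_i(1-\kappa_i)$. The slot is busy with probability $\beta=\kappa_i+s_i$, and contains a collision with probability $\chi=\beta-\sum_is_i$. Writing $\Delta$ for the expected one-slot increment, we have $\Delta Q_i=\lambda_i-s_i$ and

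$$\Delta W_i=\begin{cases}r\beta-1-(r-1)s_i,&Q_i>0,\\ (r-1)(\lambda_i-s_i),&Q_i=0.\end{cases}\tag{1}$$

Therefore

$$\Delta\big(W_i-(r-1)Q_i\big)=\big(r\beta-1-(r-1)\lambda_i\big)\mathbf 1\{Q_i>0\}.\tag{2}$$

In one slot the size grows by a factor of at most $r+1$. The absolute increment of each coordinate has conditional mean at most $r$, and the squared increment of $W_i$ has conditional mean at most $r^2W_i$. Hence, for every stopping time $\sigma$ and every $t\ge1$,

$$E\sum_{u<\sigma}|X(u+1)-X(u)|\le CE\sigma,\qquad E_0|X(t)|^2\le Ct^2.\tag{3}$$

In a positive recurrent network, (3) shows that the largest size in an excursion from $0$ has finite mean. So $P(\mathcal E)=1$, and the network is throughput-stable.

Let $V=\max(r,W^*)$ and $\Phi=V+rB$. If $W^*\ge r$ and node $i$ has the largest window, then
$$\Delta V\ge(r-1)\kappa_i-(1-\kappa_i)(1-r/W_i)=r\beta-1.$$
If $W^*=1$, then $\Delta V=0$. It follows that

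$$\Delta V\ge r\beta-1-r\mathbf 1\{W^*=1\},\qquad \Delta\Phi\ge r\hat\lambda-1-r\mathbf 1\{W^*=1\}.\tag{4}$$

If two nodes share the largest window and $W^*\ge r$, then $V$ cannot decrease, and $\Delta V\ge(r-1)(2\beta-3/W^*)$. Thus

$$\Delta\Phi\ge r\hat\lambda-\tfrac12\quad\text{if $r\ge2$ and two nodes have window } W^*\ge6r.\tag{5}$$

### B. Capture of the Channel

Suppose that node $i$ is the holder, and let $\Gamma=\sum_{j\ne i}\pi_j$. Give node $i$ an unlimited supply of packets. This changes nothing until its true queue empties. A *holder slot* is a slot that begins with $i$ as the holder. The capture is *clean* if the other nodes transmit only in holder slots, so that all their attempts fail.

Let $\tilde P$ be the law of the attempts and windows of the other nodes on a permanently jammed channel. Under $\tilde P$ these nodes are independent. Put $m=\max(q,\hat\lambda)$ and $p_0=(1-m)^n$.

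**Lemma 1.**

*1) Let $\mathcal A$ be an event with $\tilde P(\mathcal A)=\alpha>0$. The probability that the capture is clean and that the other nodes, observed in holder slots, realize $\mathcal A$ lies between*
$$\alpha\exp\Big(-\frac{3n^2rm}{(1-q)p_0\alpha}\Big)\quad\text{and}\quad\alpha.$$

*2) If all other nodes are nonempty, the capture is clean with probability at least $1-C\Gamma$.*

*3) On the event that the capture is clean, node $i$ succeeds in all but $O_P(\log u)$ of the first $u$ slots.*

Proof: After a collision in a holder slot, node $i$ has window $r$. Let $p\ge p_0$ be the probability that the other nodes are all silent in a slot. Node $i$ transmits strictly before all of them with probability
$$\big(1+r(1-p)/p\big)^{-1}\ge e^{-r\Gamma/p_0}.$$
On the clean event, the law of the other nodes in holder slots is $\tilde P$ weighted by the product of these probabilities. The weight lies between $e^{-r\Sigma/p_0}$ and 1, where $\Sigma$ is the sum of the values of $\Gamma$ just after the collisions.

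If the other nodes are nonempty, then $\Gamma$ is nonincreasing, and
$$\tilde E\Sigma\le\tilde E\sum_t\Gamma(t)^2\le n\sum_{j\ne i}\tilde E\sum_t\pi_j(t)^2=\frac{n\Gamma(0)}{1-q}.$$
This proves 2). In general, at most $n$ collisions involve a previously empty node, and each adds at most $nm$ to $\Sigma$. Also $\tilde E\sum_t\pi_j(t)^2\le\lambda_j+q/(1-q)$. Hence $\tilde E\Sigma\le3n^2m/(1-q)$, and Jensen's inequality conditional on $\mathcal A$ proves 1).

For 3), the jammed nodes make $O(\log u)$ attempts on average in $u$ slots. In a clean capture, each collision costs node $i$ at most $r$ slots on average. □

Let $L\to\infty$ through powers of $r$, and divide time and windows by $L$. The window of a jammed node converges in law to the process that jumps from $w$ to $rw$ at rate $1/w$. Started from zero, this process reaches $r^l$ at time $\sum_{k<l}r^k\xi_k$, where the $\xi_k$, $k\in\mathbb Z$, are independent standard exponentials. It is positive at every positive time.

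By Lemma 1, a clean capture that starts with $Q_i$ of order $L$ therefore empties the true queue after $Q_i/(1-\lambda_i)+o_P(L)$ slots. It leaves every other node with queue and window at least of order $L$, in probability.

**Lemma 2.** *Let $H$ be a set of nonempty nodes, let $i\in H$, and suppose that the backlog outside $H$ is at most $T$, where $T\ge2$.*

*1) Let $v\ge\max(T,W_i)$ be a power of $r$. With probability at least $cT/v$, some node of $H$ succeeds within $CT$ slots. If $m\le1/2$, these constants depend only on $n$.*

*2) Suppose that $W_i\le T$, and let $\eta>0$. With probability at least $1-\eta$, within $C_\eta T$ slots either a queue in $H$ empties, or a node of $H$ is the holder with all other nodes nonempty and $\Gamma\le\eta$.*

Proof: 1) Declare every attempt from $H$ a failure. This changes nothing before the first success in $H$. Wait until $W_i\ge T$, which takes at most $2T/(1-q)$ slots with probability at least 1/2. Then $T\le W_i\le v$, and the backlog outside $H$ is at most $C_1T$.

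Run the other nodes for $C_2T$ slots with $i$ silent. Their successes number at most $C_1T$ plus the arrivals. For large $C_2$, with probability at least 3/4, at least $(1-\hat\lambda)C_2T/2$ of these slots have no success. After such a slot there is no holder, so the next slot is idle with probability at least $p_0$. Hence, for large $C_2$, at least $T$ slots are idle with probability at least 1/2. The time of the next attempt of $i$ is independent of this run, and equals each of its slots with probability at least $c/v$.

2) Wait at most $CT$ slots for a success in $H$, and then a further $u_\eta$ slots. By 1) and Lemma 1, for a suitable constant $u_\eta$ this trial gives the required outcome with probability at least $c$. If it fails, repeat it with $T$ increased to cover the current $W_i$ and the current backlog outside $H$. By (3), any fixed number of trials takes $O_P(T)$ slots. □

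### C. Steering the Network

**Lemma 3.** *Let $L=|x|$ be sufficiently large.*

*1) For each node $i$, with probability at least $c$ the network reaches, within $CL$ slots and without emptying, a state of size at most $CL$ in which $i$ is empty and all other windows are at least $cL$.*

*2) For each $\eta>0$ and $L$ large in terms of $\eta$, the backlog falls to $\eta L$ or less with probability at least $c_\eta$.*

Proof: We first describe a *round*, starting from a state with $B$ large and size at most $MB$. Take a large constant $J>n$. One of the intervals $(BJ^{-k-1},BJ^{-k}]$, $1\le k\le n+1$, contains no queue length. Apply Lemma 2 with
$$H=\{j:Q_j>BJ^{-k}\},\qquad T=nBJ^{-k-1}.$$
With probability at least $c_M$, a node $j\in H$ succeeds within $CT$ slots and then empties its queue by a clean capture.

The wait adds at most $nCT$ packets. Apart from an event of vanishing probability, the capture reduces the backlog by at least $(1-\hat\lambda)BJ^{-k}/2$. For large $J$, the round therefore reduces $B$ by a fixed fraction, independent of $M$. After adjusting $c_M$, we may also require that it takes at most $CB$ slots, ends with size at most $C_MB$, and leaves all nodes but $j$ with queues and windows at least $c_MB$. A bounded number of rounds proves 2).

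For 1), if $B<L/2$, then some window is at least $L/2n$. With probability at least $c$, that node is silent for $L$ slots and collects at least $cL$ packets. Now perform one round. If $j=i$, we are done. Otherwise, with probability at least $c$, node $i$ transmits within $L$ slots, in a slot with no arrival at $j$, while the remaining nodes stay silent. A clean capture by $i$ then gives the required state. □

**Lemma 4.** *For every $w$ there is $C_w$ such that, for every initial state, every $k\ge1$ and every stopping time $\sigma$,*
$$E\sum_{t<\sigma}\mathbf 1\{W^*(t)\le w,\ \max_iQ_i(t)\ge k\}\le C_w(1+E\sigma/k).$$

Proof: We may assume that $k$ is large. From a counted state, a node with at least $k$ packets becomes the holder within two slots with probability at least $c_w$. By Lemma 1, with probability at least $c_w$ its capture is clean and some other window exceeds $w$ within a constant number $u_w$ of slots. No state is then counted from time $u_w$ to time $k-1$. Consequently, any interval of $k/2$ slots contains at most $C_w$ counted states in conditional expectation. Sum over the consecutive intervals that begin before $\sigma$. □

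## III. THE THROUGHPUT DICHOTOMY

**Theorem 1.** *Let $n\ge2$. Almost surely, $D(t)/t\to\hat\lambda$ on $\mathcal E$, and the set of limit points of $D(t)/t$ is $[\lambda_{\min},\hat\lambda]$ on the complement of $\mathcal E$.*

Proof: The first claim follows from the law of large numbers for the arrivals. Since the increments of $D(t)/t$ tend to zero, it remains to find its upper and lower limits. We use the following consequence of Lévy's zero-one law. If, for infinitely many $t$, the conditional probability that one of the events $A_u$, $u\ge t$, occurs is at least $c$, then almost surely infinitely many of them occur.

1) *The upper limit is $\hat\lambda$.* By (3) and Fatou's lemma, there is almost surely an integer $M$ with $|X(t)|\le Mt$ infinitely often. By Lemma 3, part 2), for every $\eta>0$ we then have $B(t)\le\eta t$ infinitely often.

2) *Off $\mathcal E$, the lower limit is at most $\lambda_{\min}$.* For some rational $\varepsilon>0$ we have $L=|X(t)|\ge\varepsilon t$ infinitely often. At such a time, apply Lemma 3, part 1), to a node of rate $\lambda_{\min}$. With probability at least $c_M$, the other nodes are then silent for $ML$ slots, and the total number of packets delivered by the end of this silence is at most
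$$L/\varepsilon+CL+(\lambda_{\min}+\eta)ML.$$
For large $M$, the throughput at that time is at most $\lambda_{\min}+2\eta$.

3) *The lower limit is at least $\lambda_{\min}$.* Let $t$ be a power of two. For the smallest window to exceed $rt^{2/3}$ by time $t$, two nodes with windows above $t^{2/3}$ must transmit together. This has probability at most $n^2t^{-1/3}$, which is summable over such $t$.

Divide $[0,t]$ into blocks of length $b=t^{3/4}$. Call a block *full* if, at its start, all queues exceed $b$ and the smallest window is at most $rt^{2/3}$. By Lemma 2, part 2), with $H$ the set of all nodes, and Lemma 1, a full block has $o(b)$ slots without a success in conditional expectation. By Azuma's inequality and the Borel–Cantelli lemma, the full blocks together contain $o(t)$ such slots almost surely.

For $u\in[t/2,t]$, let $v\le u$ be the start of the last block that is not full. The first block is not full, so $v$ exists. Some queue is at most $b$ at time $v$, which gives $D(v)\ge\lambda_{\min}v-o(t)$. Also $D(u)-D(v)\ge u-v-o(t)$. Hence $D(u)\ge\lambda_{\min}u-o(t)$. □

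Thus the network is throughput-stable exactly when $P(\mathcal E)=1$, and it oscillates exactly when $P(\mathcal E)=0$.

## IV. PSEUDO-STABILITY

Define the offered load $\rho_i$ as the upper limit, as $t\to\infty$, of the expected fraction of the first $t$ slots in which node $i$ has a packet. We need the following criterion for oscillation.

**Lemma 5.** *Suppose that there are constants $\varepsilon,w_0,C_1>0$ and, for every state $x$, a stopping time $1\le\sigma\le C|x|$ that does not run past the next visit to $0$, such that*
$$E_x\Phi(X(\sigma))\ge\Phi(x)+\varepsilon E_x\sigma-C_1\mathbf 1\{W^*(x)\le w_0\}.\tag{6}$$
*Then the network is not positive recurrent, and it oscillates.*

Proof: Apply these stopping times successively to divide time into stages. Let $F_k$ be the finite set $\{W^*\le w_0,\ \max_iQ_i<k\}$.

Suppose that the network is positive recurrent, and start from a state $x$ accessible from $0$. Then $E_x\tau_0<\infty$, so by (3) we may sum (6) up to $\tau_0$. The expected time in $F_k$ before $\tau_0$ is at most a constant $C_k$, because $0$ is accessible from each of its states. Lemma 4 gives
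$$\Phi(0)\ge\Phi(x)+\varepsilon E_x\tau_0-C_1\big(C_{w_0}(1+E_x\tau_0/k)+C_k\big).$$
Taking first $k$ and then $\Phi(x)$ large gives a contradiction.

The time spent in $F_k$ up to $t$ is therefore $o(t)$ almost surely. Consider the increments of $\Phi(X(u))-\varepsilon u$ over the stages that start before $t$. By the increment bounds in Section II-A, a stage from $x$ has conditional variance at most $C|x|E_x\sigma$. The conditional mean lengths of these stages sum to $O_P(t)$. On $\mathcal E$, the variances therefore sum to $o_P(t^2)$, and the martingale part is $o_P(t)$.

On $\mathcal E$, the last of these stages ends at time $t+o(t)$ with $\Phi=o(t)$. By (6), the number of times $u<t$ with $W^*(u)\le w_0$ is then at least $\varepsilon t/C_1-o_P(t)$. Lemma 4 and Markov's inequality give $P(\mathcal E)\le C/k$ for every $k$. □

**Theorem 2.** *Let $n\ge2$.*

*1) If the network is throughput-stable, then $\rho_i<1$ for every $i$.*

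*2) If $\hat\lambda>q$, the network is not positive recurrent, and it oscillates.*

Proof: 1) By Theorem 1 and (3), $E|X(t)|=o(t)$. The expected time averages of the drift in (2) and of $\Delta V$ therefore tend to zero.

Suppose that $\rho_i=1$. Along some sequence of horizons, the expected frequency of $\{Q_i=0\}$ tends to zero. By (2), the average of $r\beta-1$ tends to $(r-1)\lambda_i$ along this sequence. By (4), the frequency of $\{W^*=1\}$ is asymptotically at least $(1-q)\lambda_i$.

If $W^*=1$ and $0<Q_i<k$, then $i$ is the holder and all other nodes are empty. Queue $i$ then empties within $k$ slots with probability at least $(1-\hat\lambda)^k$, so these states have vanishing frequency. By Lemma 4, the states with $W^*=1$ and $Q_i\ge k$ have limiting frequency at most $C/k$. For large $k$ this is a contradiction.

2) By (4), Lemma 5 applies with $\sigma=1$, $w_0=1$ and $\varepsilon=r\hat\lambda-1$. □

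## V. THROUGHPUT STABILITY AND POSITIVE RECURRENCE

The remaining possibility is a network that is not positive recurrent, but whose size grows sublinearly. This section excludes it under the following conditions.

**Theorem 3.** *For each $n\ge2$ there is $q_0(n)>0$ with the following property. Suppose that every proper subnetwork is positive recurrent, or that $n\le3$, or that $q\le q_0(n)$. Then either the network is positive recurrent and throughput-stable, or it oscillates.*

### A. Contracting Networks

Call a network *contracting* if there is $\gamma>0$ such that $E_x\tau_0^\gamma\le C|x|^\gamma$ for all $x$. A contracting network is recurrent.

**Lemma 6.** *Given $c_1\in(0,1)$ and $C_1\ge1$, there is $\varepsilon\in(0,1)$ with the following property. Let $\|x\|$ be bounded above and below by positive multiples of $|x|$. Suppose that every sufficiently large state $x$ has a stopping time $\sigma$ with*
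$$E_x\sigma\le C\|x\|,\qquad E_x\|X(\sigma)\|\le C_1\|x\|,\qquad P_x\big(\|X(\sigma)\|\le\varepsilon\|x\|\big)\ge c_1.$$
*Then the network is contracting. The number $\varepsilon$ does not depend on $C$.*

Proof: For $0<\gamma<1$, Hölder's inequality gives
$$E_x\|X(\sigma)\|^\gamma\le\big(\varepsilon^\gamma+(1-c_1)^{1-\gamma}C_1^\gamma\big)\|x\|^\gamma.$$
Choose $\gamma$ and then $\varepsilon$ so that the factor is below one. Iterate until a fixed finite set is reached. Since $(\sum\sigma_k)^\gamma\le\sum\sigma_k^\gamma$, the time taken has $\gamma$th moment at most $C|x|^\gamma$. From the finite set, $0$ is reached in bounded time with probability bounded below. A failed attempt ends in a bounded state, from which we start again. □

For $L=|x|$ large, let $\sigma_{\varepsilon,M}$ be the time at which the size leaves $(\varepsilon L,ML)$. From any state in this range, Lemma 3, part 1), followed by a silence of one node for $2ML/\lambda_{\min}$ slots, leads out of the range with probability at least $c_{\varepsilon,M}$. Hence
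$$E_x\sigma_{\varepsilon,M}\le C_{\varepsilon,M}L,\qquad |X(\sigma_{\varepsilon,M})|\le(r+1)ML.\tag{7}$$

**Lemma 7.** *A contracting network with $n\ge2$ that is not positive recurrent oscillates.*

Proof: Let $\tau$ be the return time to $0$, and let $F(t)=P(\tau>t)$. For small $\varepsilon>0$, let $p(t)$ be the probability that an excursion from $0$ reaches size $\varepsilon t$ within its first $t$ slots. The Markov property at time $t/2$ gives, for large $t$,
$$F(t)\le p(t)+C\varepsilon^\gamma F(t/2).$$
By Lemma 3, part 1), and a subsequent silence, a large size $L$ is doubled within $CL$ slots, before the network empties, with probability at least $c$. So $p(t)\ge cp(t/2)$ for large $t$, with $c$ independent of $\varepsilon$. Choose $\varepsilon$ so that $C\varepsilon^\gamma\le c/2$. Then
$$F(t)/p(t)\le1+\tfrac12F(t/2)/p(t/2).$$
Since $p$ is bounded below on compact intervals of large times, $F(t)\le Cp(t)$ for all large $t$.

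Let $t_k$ be the successive return times to $0$. We claim that $\sum_kF(t_k)=\infty$ almost surely. The function $g(t)=F(t)/\int_0^tF$ is decreasing, and its integral diverges at infinity because $E\tau=\infty$. The variables
$$Z_k=\min(t_{k+1}-t_k,t_k)\,g(t_k)$$
lie in $[0,1]$ and have conditional means $F(t_k)$. On the event $\sum_kF(t_k)<\infty$, the conditional Borel–Cantelli lemma gives both $\sum_kZ_k<\infty$ and $t_{k+1}-t_k\le t_k$ eventually. The second statement makes $Z_k\ge\int_{t_k}^{t_{k+1}}g$ eventually, which contradicts the first.

Thus $\sum_kp(t_k)=\infty$. Infinitely many excursions reach size $\varepsilon t_k$ by time $2t_k$, so $P(\mathcal E)=0$. □

### B. Two Nodes and Small Retransmission Factors

**Lemma 8.** *Let $n=2$. The network is positive recurrent if $\hat\lambda<q$. For each fixed ratio $\lambda_1/\lambda_2$, there is $\eta_0>0$ such that it is contracting for $q\le\hat\lambda<q+\eta_0$.*

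Proof: Let $\Psi=W_1+W_2+rB$. In every nonempty state, (1) gives
$$\Delta\Psi\le r\hat\lambda-1+2r\chi.$$
With two nodes, $\chi\le1/W^*\le1/w+\mathbf 1\{W^*\le w\}$ for every $w$. By Lemma 4, for every $\eta>0$ there is therefore a finite set $F$ such that, for all integrable stopping times $\sigma$,
$$E_x\Psi(X(\sigma))\le\Psi(x)+(r\hat\lambda-1+\eta)E_x\sigma+C_\eta+CE_x\sum_{t<\sigma}\mathbf 1_F(X(t)).\tag{8}$$

If $\hat\lambda<q$ and the network were not positive recurrent, the last term would be $o(t)$ for $x=0$ and $\sigma=t$. The right side would become negative for small $\eta$, which is impossible.

For the second claim, let $M=4r$, and take $\varepsilon$ from Lemma 6 with $c_1=1/2$ and $C_1=(r+1)M$. Use (8) with $\sigma=\sigma_{\varepsilon,M}$ and $L=|x|$ large. The constant in (7) is locally uniform in the rates. If $\eta$ and $\hat\lambda-q$ are small, we obtain $E_x|X(\sigma)|\le2rL$. The exit is thus downward with probability at least 1/2, and Lemma 6 applies. □

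**Lemma 9.** *For $n\ge2$ and $A\ge1$ there is $q_0(n,A)>0$ such that every network with $q\le q_0(n,A)$ and $\hat\lambda\le Aq$ is contracting.*

Proof: In this proof, constants depend only on $n$ and $A$. Let $L=\|x\|=\sum_iW_i+rB$, and take $L$ large after $q$ and the rates are fixed.

In $u$ slots there are on average at most $B+Aqu$ first attempts and at most $nqu$ retransmissions. Hence the expected number of busy slots is at most $B+(A+n)qu$, and
$$P(\text{a node with window}\ge v\text{ fails within $u$ slots})\le\frac{n\big(B+(A+n)qu\big)}v.\tag{9}$$
The same count shows that $E_x\|X(\sigma)\|\le C'L$ for every stopping time $\sigma\le CL$.

We define a *sweep* with parameters $T\le v$, where $v$ is a power of $r$. It starts from a state with $W^*\le v$ and $B\le T/2$. For each nonempty node in turn, apply Lemma 2, part 1), with $H$ consisting of that node, and then Lemma 1. With probability at least $c(T/v)^n$, within $CT$ slots either some window exceeds $v$, or every node has been empty at least once. For large $T$ we may also require that at most $CqT\le T/2$ packets arrive. In the second outcome, the sweep therefore ends with $B\le CqT$. The first outcome is bounded by (9).

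Let $w$ be the power of $r$ in $[q^{1/2}L,q^{-1/2}L)$. Then $W^*\le w$ and $B\le q^{1/2}w$. Choose a small constant $\delta$, and then take $q$ small. If $w\ge L/\delta$, we already have $W^*\le qw$ and $B\le\delta qw$, and we omit the first two of the following steps.

1) Perform a sweep with $v=w$ and $T=\delta w$. The bound (9) is $O(q^{1/2})$. With probability at least $c\delta^n$, we reach $W^*\le w$ and $B\le C\delta qw$.

2) Take a node with window $w$, and run the others for $\delta w$ slots with this node silent. With probability at least 1/2, no node with window at least $qw$ fails, at least half the slots are idle, and at most $2A\delta qw$ packets arrive. This follows from (9) and the count of busy slots. Given such a run, the next attempt of the chosen node falls in one of its idle slots with probability at least $\delta/4$. After at most $n$ repetitions, $W^*\le qw$ and $B\le C\delta qw$.

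3) Perform a sweep with $v=T=qw$. Its probability is bounded below independently of $\delta$, while the bound (9) is $O(\delta+q)$. With probability at least $c$, we reach $W^*\le qw$ and $B\le Cq^2w$.

These steps take at most $CL$ slots and end with $\|X\|\le Cqw\le Cq^{1/2}L$. Their joint probability is bounded below independently of $q$. Lemma 6 applies when $q$ is small enough. □

### C. Networks with Positive Recurrent Subnetworks

For general $n$ and $q$ we have no explicit Lyapunov function. We show instead that the network behaves in the same way at all large scales.

A *scaled state* is a vector $z=(Q_i,W_i)_i$ with $Q_i\ge0$ and $W_i\in\{0\}\cup\{r^k:k\in\mathbb Z\}$. Node $i$ is *active* in $z$ if $W_i=0<Q_i$. The state $z$ is *regular* if at most one node is active. We consider arbitrary sequences with $x/L\to z$, where $L\to\infty$ through powers of $r$.

Let $\theta$ be an independent geometric time with parameter asymptotic to $\mu/L$, where $\mu>0$. The *sample* at $\theta$ is
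$$\big(\theta/L,\ X(\theta-1)/L,\ \mathbf 1\{\text{slot $\theta$ is idle}\}\big).$$
A network has *property (P)* if, for every regular $z$ and every $\mu>0$, the sample converges in law to a limit that depends only on $z$ and $\mu$. We also require that the limiting state be regular, and that it have no active node when the slot is idle.

A single node has property (P). In the limit it sleeps for an exponential time of mean $W_i$, drains its queue at rate $1-\lambda_i$, and then stays empty. It is also positive recurrent and contracting.

A *turn* is defined as follows. Choose node $j$ with probability $(Q_j+W_j)/|x|$, and run the network for at least one slot, until queue $j$ is empty.

**Lemma 10.** *Let $n\ge2$, and suppose that every proper subnetwork has property (P). Let $z\ne0$ be regular. Then the scaled duration and final state of a turn converge jointly in law, with a limit that depends only on $z$. The limiting final state is nonzero and has no active node, and the duration is at most $C$ times its size. Convergence also holds if the turn is interrupted at $\theta$. The sample taken at an interruption satisfies the requirements in (P).*

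Proof: The selection probabilities converge, so fix a node $j$ with $Q_j+W_j>0$ in $z$.

Suppose first that $j$ is active. Apply Lemma 2, part 2), with $T=o(L)$ and with $H$ the set of nodes whose scaled queues are positive. A node with positive scaled window is unlikely to transmit in $o(L)$ slots, so the holder obtained is $j$. By Lemma 1, with probability tending to one, $j$ then empties by a clean capture.

The scaled duration is $Q_j/(1-\lambda_j)$. The other queues grow linearly, and their windows follow the independent jump processes of Section II-B. If $\theta$ falls in this period, then in the limit the slot is busy and $j$ is the only active node.

Suppose next that $W_j>0$. Until $j$ transmits, the other nodes form a proper subnetwork. The earlier of this attempt and $\theta$ is an independent geometric time with parameter asymptotic to $(1/W_j+\mu)/L$, where we put $\mu=0$ if there is no interruption. Property (P) determines the limiting state of the subnetwork at that time, and whether it leaves the slot idle.

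If $j$ transmits in a busy slot, its scaled window is multiplied by $r$. The other scaled coordinates are unaffected, since a node with window of order $L$ transmits in that slot with probability $O(1/L)$. If $j$ transmits in an idle slot, it becomes active, and by (P) no other node is active. In both cases the new state is regular, and we repeat the argument.

Convergence holds along every approximating sequence, so these steps can be composed by the Markov property. By Lemma 2, part 2), with $H=\{j\}$, and Lemma 1, the whole turn lasts $O_P(L)$ slots. By (3), the number of failures of $j$ before its first success is therefore tight. This proves convergence.

At the end, every node except $j$ has a positive scaled window, and a queue at least $\lambda_{\min}$ times the capture length. The capture length is at least $\lambda_j$ times the preceding wait. This gives the bound on the duration. □

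Successive turns thus converge to a Markov chain $Y_0,Y_1,\dots$ on the scaled states. From any regular state of size at least $\varepsilon$, the limiting turn ends with a capture of length at least $c_\varepsilon$, with probability at least $c_\varepsilon$. Indeed, with probability at least $1/n$ the chosen node has a queue or window of at least $\varepsilon/2n$. During such a capture, another window exceeds any given $M$ with probability at least $c_{\varepsilon,M}$. The conditional Borel–Cantelli lemma gives
$$\text{almost surely, either }\sup_k|Y_k|=\infty\text{ or }Y_k\to0.\tag{10}$$

**Lemma 11.** *Let $n\ge2$, and suppose that every proper subnetwork is positive recurrent, is contracting, and has property (P). Then the network is contracting or it oscillates. If it is positive recurrent, it is contracting and has property (P).*

Proof: *Step 1: A common starting law.* Let $e_\ell$ be the state in which node 1 is the holder with $\ell$ packets and all other nodes are empty. Let $\nu_L$ be the law of $e_\ell$ with $\ell$ uniform on the integers in $[L,2L]$. We claim that every large $x$ has a power $L$ of $r$, with $|x|\le L\le C|x|$, and a stopping time $\sigma\le C|x|$, such that
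$$P_x(X(\sigma)\in\cdot)\ge c\,\nu_L.\tag{11}$$

First use Lemma 3, part 1), with $i=2$. We reach a state of size at most $C_0|x|$ with $W_1\ge c|x|$. Measure time from this moment. While node 1 is silent, the others form a contracting subnetwork, which empties within $C_1|x|$ slots with probability at least 1/2. This subnetwork is positive recurrent and aperiodic. So, at each given time after $C_1|x|$, it is empty and receives no packet with probability at least $c$.

Let $L$ be the first power of $r$ above $(C_0+C_1+2)|x|$, and let $\ell\in[L,2L]$. With probability at least 1/2, arrivals bring queue 1 to exactly $\ell+1$ in some slot $u\in(C_1|x|,3L/\lambda_1]$. The next attempt of node 1 occurs in any given such slot with probability at least $c/L$. The subnetwork, the arrivals at node 1 and this attempt time are independent. Stopping at that attempt, or after $3L/\lambda_1$ slots, proves (11).

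Start the chain $Y$ from the scaled limit of $\nu_L$. We distinguish two cases.

*Step 2: $Y$ is unbounded with positive probability.* By (11) and Lemma 10, there is $c_*>0$ with the following property. For every $M$, every sufficiently large $x$ reaches size $M|x|$ within $C_M|x|$ slots with probability at least $c_*$.

Take $M=2/c_*$ and $L_0$ large. Let $T_k$ be the supremum, over all initial states, of the expected time to reach size at least $L_0M^k$. Repeated trials give
$$T_{k+1}\le\big(T_k+C_ML_0M^{k+1}\big)/c_*.$$
Since $T_0<\infty$, it follows that $T_k\le CM^k$. From any state, size $L_0M^k$ is therefore reached by time $2CM^k$ with probability at least 1/2, for every $k$. Hence $P_x(\mathcal E)\le1/2$ for all $x$. Lévy's zero-one law gives $P(\mathcal E)=0$.

*Step 3: $Y$ is bounded almost surely.* By (10), $Y_k\to0$. Choose $M_1$ so that, with probability at least 7/8, all sizes $|Y_k|$ and all turn durations are below $M_1$. Given $\varepsilon>0$, choose $k$ with $P(|Y_k|\ge\varepsilon)\le1/8$.

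Choose $M_2$ large in terms of $M_1$. From any state of size at least $M_2L$, the size stays above $M_1L$ for $M_1L$ slots with probability at least 1/2. This is because a queue loses at most one packet per slot, and a node with a large window is unlikely to transmit.

Suppose that the network, started from $\nu_L$, reaches size $M_2L$ during its first $k$ turns. With conditional probability at least 1/2, the current turn then has duration or final size at least $M_1L$. So size $M_2L$ is reached in these turns with probability at most $1/4+o(1)$. For large $L$, the network therefore reaches size at most $\varepsilon L$ before size $M_2L$ with probability at least 1/2.

Combine this with (11), and use (3) to bound the size before $\sigma$. We obtain $M$ and $c_1>0$, both independent of $\varepsilon$, such that the exit $\sigma_{\varepsilon,M}$ is downward with probability at least $c_1$ from every sufficiently large state. By (7) and Lemma 6, the network is contracting.

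*Step 4: Property (P).* A positive recurrent network does not oscillate, so it is contracting by Steps 2 and 3. From size at most $\varepsilon L$, it reaches $0$ within $\sqrt\varepsilon L$ slots and before $\theta$, except with a probability that tends to zero with $\varepsilon$. From $0$, ergodicity shows that the sample converges. Its limit consists of an exponential time, the zero state, and an independent indicator with the stationary idle probability.

From any other regular $z$, perform turns until $\theta$ occurs or the scaled size is at most $\varepsilon$. The number of turns is tight, because each limiting turn from size above $\varepsilon$ is interrupted with probability bounded below. Take $\varepsilon$ outside the countable set of atoms of the sizes $|Y_k|$. Lemma 10 determines the limit up to this stopping time, and the preceding paragraph determines the rest, up to an error that vanishes with $\varepsilon$. This proves convergence of the sample. The requirements on the limit hold in each part, and hence hold for the limit. □

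Proof of Theorem 3: By induction on the number of nodes, Lemma 11 shows that a network whose subnetworks, including itself, are all positive recurrent is contracting and has property (P).

If every proper subnetwork is positive recurrent, Lemma 11 therefore applies. The network oscillates or is contracting. In the latter case, by Lemma 7, it is positive recurrent or it oscillates.

For the other two cases we may assume that $\hat\lambda\le q$, by Theorem 2. If $n\le3$, each proper subnetwork has one or two nodes and aggregate rate below $q$. It is positive recurrent by Lemma 8, so the first case applies. If $q\le q_0(n,1)$, apply Lemmas 9 and 7. □

**Corollary 1.** *For every $n$ and $q$, all subnetworks of a network, including the network itself, are throughput-stable if and only if all of them are positive recurrent.*

Proof: Positive recurrence implies throughput stability. Conversely, a minimal subnetwork that is not positive recurrent oscillates, by Theorem 3. □

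## VI. NULL RECURRENCE

**Theorem 4.** *The network is null recurrent and oscillates in each of the following cases.*

*1) There are two nodes, $q$ and $\lambda_1/\lambda_2$ are arbitrary, and $q<\hat\lambda<q+\eta_0$. Here $\eta_0>0$ depends on $q$ and $\lambda_1/\lambda_2$.*

*2) There are $n\ge3$ nodes with equal rates, $A\ge1$, $q$ is sufficiently small in terms of $n$ and $A$, and*
$$(1-c_n)q\le\hat\lambda\le Aq.$$
*Here $c_n>0$ depends only on $n$.*

Proof: Recurrence follows from Lemmas 8 and 9. If $\hat\lambda>q$, Theorem 2 completes the proof. It remains to verify (6) in case 2) with $\hat\lambda\le q$. We may assume that every $\lambda_i\ge q/2n$. In the following estimate, $c$ and $C$ depend only on $n$.

Start with $W^*=w$, where $w$ is large in terms of $q$, and put $k=qw/4n$. We show that, with probability at least $c$, two nodes share the largest window $w$ during $w$ of the next $4w$ slots.

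Let node $i$ have window $w$. Let each node use a separate sequence of Bernoulli$(1/w)$ marks to decide on transmissions while its window is $w$. With probability at least $c$, the only mark in the first $2w$ slots belongs to $i$ and lies in $(w,2w]$. Given this event, its position is uniform.

Run the network without any marks, and let $\zeta$ be the first time at which a holder has at least $k$ packets. Before $\zeta$, the successes of each node number at most $k$ plus its arrivals. First attempts exceed successes by at most $n$, and retransmissions occur at rate at most $nq$. With probability tending to one as $w\to\infty$, at most $Cqw\le w/2$ slots before $\min(\zeta,2w)$ are busy, and node $i$ receives more than $k$ packets by time $w$.

On this event, with probability at least 1/2, the mark falls after $\zeta$ or in an idle slot before it. So, with probability at least $c$, within $2w$ slots some holder has at least $k$ packets while $W^*\le w$.

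Now apply Lemma 1, part 1), to the following event: all other nodes have window at least $qw$ after $k/2$ holder slots, and exactly $w$ after $k$ holder slots. A jammed node reaches window $qw$ in mean time at most $2q^2w+2n/q$, which is much less than $k$. It moves from $qw$ to $w$ within $k/2$ slots with probability at least $c$, and it leaves $w$ within $k$ slots with probability at most $q$. The event therefore has $\tilde P$-probability at least $c$. Since $rm=1$, the lower bound in Lemma 1 depends only on $n$.

By Lemma 1, part 3), we may also require that these holder slots take at most $2k$ real slots. Since $n\ge3$, at least two nodes now have window $w$. With probability at least $c$, no node with window $w$ transmits during the next $w$ slots. This proves the estimate.

Fix a large $k_0$. Let $\sigma$ be the smaller of $4w$ and the hitting time of $\{W^*=1,\ B<k_0\}$. If $k\ge2k_0$, the event just constructed avoids this set. For $w\ge6r$, (4), (5) and Lemma 4 give
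$$E_x\Phi(X(\sigma))-\Phi(x)\ge4w(r\hat\lambda-1)+\tfrac12cw-C'(1+w/k_0),$$
where $C'$ may depend on $q$ and the rates, but not on $w$ or $k_0$.

Set $c_n=c/16$. Choose $k_0$ and then $w_0$ large. For $w>w_0$, the right side is at least $cw/8\ge(c/32)E_x\sigma$. In states with $W^*\le w_0$, take $\sigma=1$ and use (4). Thus (6) holds, and Lemma 5 completes the proof. □

For identical nodes, [1] gives the absolute stable and pseudo-stable regions as
$$\frac{1-p_L}{1-\hat\lambda/n}\le q\le\frac{-\ln p_S}{n}\qquad\text{and}\qquad1-p_L\le q\le1-p_S,$$
where $p_S\le p_L$ solve $p=e^{-\hat\lambda/p}$. Fix $n\ge3$, take $\hat\lambda=(1-c_n)q$, and let $q\to0$. Then $1-p_L\sim\hat\lambda$ and $p_S\to0$, so the parameters eventually lie in both regions. By Theorem 4, the network has no steady state, and its throughput oscillates between $\hat\lambda/n$ and $\hat\lambda$.

## VII. CONCLUSIONS

A finite buffered Aloha network with exponential backoff and aggregate input below one has no saturation throughput. Almost every run either carries the whole input in the long run, or oscillates between the whole input and the input of the lightest node. A throughput-stable network has no saturated node. Under each condition of Theorem 3, throughput stability coincides with positive recurrence, including at boundary rates. In the cases of Theorem 4, the network empties infinitely often and still has no long-run throughput.

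Two questions are left open here. The first is whether Theorem 3 holds for all $n\ge4$ and all $q$ without an assumption on subnetworks. Our method would need property (P) for subnetworks that are not positive recurrent. The second is where the stability boundary lies for many identical nodes with $q$ fixed.

## REFERENCES

[1] T. T. Lee and L. Dai, "Stability and throughput of buffered Aloha with backoff," arXiv:0804.3486, 2008.

[2] T. T. Lee and L. Dai, "Buffered Aloha with K-exponential backoff, Part I: Stability and throughput analysis," arXiv:0907.4251, 2009.

[3] D. J. Aldous, "Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels," *IEEE Trans. Inf. Theory*, vol. 33, pp. 219–223, 1987.

[4] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.

[5] J. Goodman, A. G. Greenberg, N. Madras and P. March, "Stability of binary exponential backoff," *J. ACM*, vol. 35, pp. 579–602, 1988.

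[6] H. Al-Ammal, L. A. Goldberg and P. MacKenzie, "An improved stability bound for binary exponential backoff," *Theory Comput. Syst.*, pp. 229–244, 2001.

[7] J. Håstad, T. Leighton and B. Rogoff, "Analysis of backoff protocols for multiple access channels," *SIAM J. Comput.*, vol. 25, pp. 740–774, 1996.

[8] L. Barletta and F. Borgonovo, "Stability and instability conditions for slotted Aloha with exponential backoff," arXiv:1702.00991, 2017.

[9] R. Combes, F. Mathieu and T. Bonald, "Exponential backoff: Meta-stability and implicit admission control," arXiv:2609.37073, 2026.

[10] B.-J. Kwak, N.-O. Song and L. E. Miller, "Performance analysis of exponential backoff," *IEEE/ACM Trans. Networking*, vol. 13, pp. 343–355, 2005.

[11] C. Bordenave, D. McDonald and A. Proutiere, "Asymptotic stability region of slotted-Aloha," arXiv:0809.5023, 2008.

[12] R. Rom and M. Sidi, *Multiple Access Protocols: Performance and Analysis*, Springer-Verlag, 1990.

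[13] W. Szpankowski, "Stability conditions for some multiqueue distributed systems: Buffered random access systems," *Adv. Appl. Prob.*, vol. 26, pp. 498–515, 1994.

[14] S. Foss and A. Kovalevskii, "A stability criterion via fluid limits and its application to a polling system," *Queueing Systems*, vol. 32, pp. 131–168, 1999.

[15] I. MacPhee, M. Menshikov, D. Petritis and S. Popov, "A Markov chain model of a polling system with parameter regeneration," *Ann. Appl. Probab.*, vol. 17, pp. 1447–1473, 2007.

[16] H. Kesten, "The limit points of a normalized random walk," *Ann. Math. Statist.*, vol. 41, pp. 1173–1205, 1970.
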